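# ON ESTIMATING THE LOSS IN SHAPE-RESTRICTED REGRESSION

Claude

*Autonomous unpublished manuscript*

For monotone regression, and for convex regression on equally spaced points, with independent normal errors of variance $\sigma^2$, we ask how accurately the data reveal the squared error of the maximum likelihood estimator. Let $\delta$ be the expected divergence of the estimator. It is shown that the risk lies between two absolute multiples of $\sigma^2\delta$ at every regression function in the model. For known $\sigma$, the squared error itself can be estimated to within a constant times $\sigma^2\delta^{2/3}$ in the monotone case and $\sigma^2\delta^{4/7}$ in the convex case, and both exponents are best possible. The ratio of the estimate to the true squared error tends to one, uniformly over the whole model. The same error bounds are attained for unknown $\sigma$ if $\delta\le\sqrt n$.

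*Key words and phrases.* Convex regression, degrees of freedom, loss estimation, minimax risk, monotone regression, Stein's identity.

## 1. Introduction.

Suppose that

$$y=\theta+\sigma\varepsilon, \tag{1}$$

where $\varepsilon$ is standard normal in $\mathbb R^n$, $n\ge3$, and $\theta$ belongs to one of the cones

$$\Omega_k=\{\omega\in\mathbb R^n:\nabla^k\omega\ge0\},\qquad k=1,2.$$

Here $(\nabla\omega)_i=\omega_{i+1}-\omega_i$. Thus $k=1$ is monotone regression with any design, and $k=2$ is convex regression with an equally spaced design. The maximum likelihood estimator $\hat\theta$ is the projection of $y$ onto $\Omega_k$. Its divergence $D$ equals $k$ plus the number of positive coordinates of $\nabla^k\hat\theta$. Write

$$h=\hat\theta-\theta,\qquad L=\|h\|^2,\qquad R=E(L),\qquad \delta=E(D).$$

Meyer and Woodroofe (2000) proposed $D$ as the effective dimension of the fit, and their paper suggests two ways of judging the loss $L$ from the data. The first is the unbiased estimator

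$$U=\|y-\hat\theta\|^2+(2D-n)\sigma^2, \tag{2}$$

which they mention as a possible measure of fit when $\sigma$ is known or well estimated. But $U$ misses $L$ by about $\sigma^2\sqrt{2n}$ when $\delta=o(n)$, while $L$ is typically of order $\sigma^2n^{1/3}$ or $\sigma^2n^{1/5}$.

The second is a multiple of $\sigma^2D$. They showed that $R\le\sigma^2\delta$, and that $R\sim c_0\sigma^2\delta$ for smooth, strictly increasing regression functions. It follows from Groeneboom (2011, Remarks 2.6 and 2.7) that $c_0=1/2$. At a constant function, however, $R=\sigma^2\delta$, so no one multiple is correct throughout the model. Can the loss be estimated consistently throughout the model, and if so, how well?

This paper answers the question. Theorem 1 shows that $\sigma^2\delta$ always has the same order as $R$. Theorem 2 gives an estimator of $L$ with mean squared error at most $C\sigma^4\delta^\alpha$ at every $\theta\in\Omega_k$, where

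$$\alpha=\frac{4k}{4k-1}.$$

Theorem 3 shows that, for $C_0\log n\le d\le n$, the minimax mean squared error over $\{\theta:\delta\le d\}$ has exact order $\sigma^4\min(d^\alpha,n)$. For increasing functions of bounded range, the best root mean squared error has order $n^{2/9}$. For convex functions whose slope has bounded range, it has order $n^{4/35}$.

The estimator for unknown $\sigma$ is (2), with $\sigma^2$ replaced by the residual mean square from a partition chosen by the data. This is much more accurate than using the true $\sigma^2$, because the residual mean square tracks the realized value of $\|\varepsilon\|^2$.

Loss estimation goes back to Stein (1981) and Johnstone (1988). Bellec and Zhang (2021) computed the mean squared error of Stein's estimator. When $\theta$ is unconstrained, honest confidence balls have squared radius at least of order $\sigma^2\sqrt n$ [Li (1989)]. Under monotonicity or convexity, Bellec (2021) obtained honest balls from the number of fitted pieces, with radii that adapt up to logarithmic factors. Corollary 2 below gives the radius up to a factor $1+o(1)$.

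Bounds for $R$ are surveyed by Guntuboyina and Sen (2018). Local bandwidths like those behind Theorem 1 appear in Zhang (2002), Cator (2011) and Cai, Low and Xia (2013). Shang (2026) determined the order of $R$ at each individual signal, with an explicit expression for monotone regression. What is needed from Theorem 1 is the comparison with $\delta$, and a direct proof is given.

Three familiar ideas are also used. Estimating $\sigma^2$ from a larger model is the device of Mallows (1973). Adaptive dyadic partitions go back to Birman and Solomjak (1967). Lower bounds from two mixtures are standard for quadratic functionals; see Cai and Low (2005).

## 2. The divergence and the risk.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. For a random variable $X$, let $[X]_p=(E|X|^p)^{1/p}$.

*Stein's identities.* The projection satisfies

$$\langle y-\hat\theta,v\rangle\le0\quad\text{whenever }\hat\theta+tv\in\Omega_k\text{ for some }t>0. \tag{3}$$

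In particular, $L\le\sigma\langle\varepsilon,h\rangle$. The map $y\mapsto\hat\theta$ is 1-Lipschitz, and its Jacobian is almost everywhere an orthogonal projection of rank $D$ [Meyer and Woodroofe (2000), Proposition 1]. So Stein's identity gives $E\langle\varepsilon,h\rangle=\sigma\delta$ and $R\le\sigma^2\delta$.

Theorem 2.1 of Bellec and Zhang (2021) states that a Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ with Jacobian $f'$ satisfies

$$E\{\langle\varepsilon,f(\varepsilon)\rangle-\operatorname{div}f(\varepsilon)\}^2=E\|f(\varepsilon)\|^2+E\operatorname{tr}\{f'(\varepsilon)^2\}.$$

Let $Z=\sigma\langle\varepsilon,h\rangle-\sigma^2D$. Expanding $\|y-\hat\theta\|^2$ and taking $f=h$ gives

$$L=\|y-\hat\theta\|^2+2\sigma^2D-\sigma^2\|\varepsilon\|^2+2Z,\qquad E(Z^2)\le2\sigma^4\delta. \tag{4}$$

Taking $f=2h-\sigma\varepsilon$ gives

$$(2n-4\delta)\sigma^4\le E(U-L)^2\le2n\sigma^4. \tag{5}$$

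Finally, the Gaussian Poincaré inequality gives

$$\operatorname{Var}(L)\le4\sigma^2R. \tag{6}$$

*Flat and rough intervals.* All intervals are intervals of integers. If $I$ has $r=|I|$ elements, let $I^{(a)}=I+ar$. For odd $\lambda$, let $\lambda I$ be the concentric interval with $\lambda r$ elements. For $\omega\in\Omega_k$ and $I\subseteq[1,n]$, let

$$V_\omega(I)=\sum_{i:\,[i,i+k]\subseteq I}(\nabla^k\omega)_i .$$

This is the increase across $I$ of $\omega$, if $k=1$, or of its slope, if $k=2$.

A *dyadic interval* is a set $((l-1)2^j,l2^j]\subseteq[1,n]$ with integers $j\ge0$ and $l\ge1$. Call a dyadic interval $J$ *flat* if

$$25J\subseteq[1,n]\quad\text{and}\quad |J|^{k-1/2}V_\theta(25J)\le\sigma/4,$$

and *rough* otherwise. Let $N$ be the number of rough intervals. The intervals $[1,2^j]$ are rough, so $N\ge\log_2n$.

**THEOREM 1.** *For $k=1,2$ and all $\theta\in\Omega_k$,*

$$c\sigma^2N\le R\le\sigma^2\delta\le C\sigma^2N .$$

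*Moreover, $[L]_6\le C\sigma^2N$ and $[D]_2\le CN$.*

The theorem is proved in Section 4. For $k=1$, the following consequence is the known bound of Meyer and Woodroofe (2000, Theorem 1).

**COROLLARY 1.** *If $V=V_\theta([1,n])/\sigma$, then*

$$c\log n\le\delta\le C\{\log n+(n^{2k-1}V^2)^{1/(2k+1)}\}.$$

PROOF. Among the dyadic intervals of length $r$, at most 24 have $25J\not\subseteq[1,n]$. For the others, the numbers $V_\theta(25J)$ add to at most $25\sigma V$. So at most $\min(n/r,\,100r^{k-1/2}V)$ of the others are rough. Sum over $r=1,2,4,\ldots$ and apply Theorem 1. □

## 3. Loss estimation.

By (4), estimating $L$ amounts to recovering $\sigma^2\|\varepsilon\|^2$. This is done with the residuals from a fit that has more degrees of freedom than $\hat\theta$.

*The estimator.* Let $\bar\omega(I)$ be the average of $\omega$ over $I$. For $a\ge1$, define

$$\Gamma_a(\omega,I)=\begin{cases}\bar\omega(I^{(a)})-\bar\omega(I^{(-a)}),&k=1,\\[2pt] \{\bar\omega(I^{(a+1)})-\bar\omega(I^{(a)})\}-\{\bar\omega(I^{(-a)})-\bar\omega(I^{(-a-1)})\},&k=2.\end{cases}$$

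Say that a dyadic interval $J$ *passes* if either $25J\not\subseteq[1,n]$, or the three contrasts $\Gamma_a(y,J)$ are all positive. Here $a=4,5,6$ if $k=1$, and $a=7,9,11$ if $k=2$. The partition is built in two steps, neither of which uses $\sigma$.

1. Visit each maximal dyadic interval. Whenever a visited interval passes and has more than one element, visit both of its halves. The remaining visited intervals are called *terminal*; they partition $[1,n]$. Let $S$ be the number of intervals visited.

2. Let $m$ be the least power of two with $m\ge S^{1/(4k-1)}$. Cut each terminal interval $J$ into $\min(m,|J|)$ equal parts. Cut also at both ends of every interval whose average entered a contrast in Step 1.

Let $Q$ be the orthogonal projection onto the vectors that are polynomials of degree less than $k$ on each resulting piece, and let $K$ be its rank. For known $\sigma$, define

$$\hat L=\|y-\hat\theta\|^2-\|y-Qy\|^2+(2D-K)\sigma^2 .$$

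For unknown $\sigma$, define

$$\tilde L=\|y-\hat\theta\|^2+(2D-n)s^2,\qquad s^2=\frac{\|y-Qy\|^2}{n-K},$$

if $K\le n/2$, and let $\tilde L=0$ otherwise.

**THEOREM 2.** *For $k=1,2$, all $\theta\in\Omega_k$ and all $\sigma>0$,*

$$E(\hat L-L)^2\le C\sigma^4\delta^\alpha, \tag{7}$$

$$E(\tilde L-L)^2\le C\sigma^4\delta^\alpha(1+\delta^2/n). \tag{8}$$

The proof is in Section 5. By (6), the same bounds hold when the target is $R$ instead of $L$.

**COROLLARY 2.** *As $n\to\infty$, $\hat L/L\to1$ in probability, uniformly in $\theta\in\Omega_k$ and $\sigma>0$. If $d_n^\alpha=o(n)$, then $\tilde L/L\to1$ in probability, uniformly over the pairs $(\theta,\sigma)$ for which $\delta\le d_n$.*

PROOF. By Theorem 1 and Corollary 1, $R\ge c\sigma^2\delta$ and $\delta\ge c\log n$. So $L/R\to1$ uniformly, by (6). Now divide (7) and (8) by $R^2$ and use $\alpha<2$. □

Thus, for any fixed $\epsilon>0$, the ball about $\hat\theta$ with squared radius $(1+\epsilon)\hat L$ covers $\theta$ with probability tending to one, uniformly on $\Omega_k$. With $1-\epsilon$ in place of $1+\epsilon$, the coverage tends to zero.

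*Optimality.* In the next two results, $\sigma$ is known and the infimum extends over all statistics $\check L$.

**THEOREM 3.** *There is an absolute constant $C_0$ such that, for $k=1,2$ and $C_0\log n\le d\le n$,*

$$c\sigma^4\min(d^\alpha,n)\le\inf_{\check L}\ \sup_{\theta\in\Omega_k:\,\delta\le d}E(\check L-L)^2\le C\sigma^4\min(d^\alpha,n).$$

**COROLLARY 3.** *Fix $\Delta>0$, and let $\Theta_n=\{\theta\in\Omega_k:n^{k-1}V_\theta([1,n])\le\Delta\sigma\}$. As $n\to\infty$, the quantity $\inf_{\check L}\sup_{\Theta_n}E(\check L-L)^2/\sigma^4$ has exact order $n^{4/9}$ if $k=1$ and $n^{8/35}$ if $k=2$. These orders are attained by $\tilde L$.*

Both are proved in Section 6. Some lower limit on $d$ of order $\log n$ is unavoidable, by Corollary 1. No attempt has been made to optimize the constants, in the bounds or in the algorithm.

## 4. Proof of Theorem 1.

All of the procedures are scale equivariant, so take $\sigma=1$ from now on. Let $\|\cdot\|_I$ and $\langle\cdot,\cdot\rangle_I$ be the norm and inner product restricted to $I$. "Polynomial" will mean a polynomial of degree less than $k$.

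Let $\phi_i(j)=\mathbf 1\{j>i\}$ if $k=1$, and $\phi_i(j)=(j-i-1)_+$ if $k=2$. On an interval $I$, any vector $\omega$ may be written

$$\omega=p+\sum_{i:\,[i,i+k]\subseteq I}(\nabla^k\omega)_i\,\phi_i, \tag{9}$$

where $p$ is a polynomial and $0\le\phi_i\le|I|^{k-1}$ on $I$.

**LEMMA 1.** *Let $\omega\in\Omega_k$ and $r=|I|$, and suppose that the intervals below lie in $[1,n]$.*

(a) *Some polynomial $p$ satisfies $\max_I|\omega-p|\le r^{k-1}V_\omega(I)$.*

(b) *$r^{k-1}V_\omega(I)\le\Gamma_a(\omega,I)\le r^{k-1}V_\omega((2a+2k-1)I)$.*

(c) *Every polynomial $p$ satisfies $r^kV_\omega(I)\le\sum_{j\in5I}|\omega_j-p_j|$.*

PROOF. Part (a) follows from (9). For $k=1$, part (b) is immediate from monotonicity. For $k=2$, each expression in braces in $\Gamma_a$ is $r$ times a weighted average of slopes of $\omega$, taken on one side of $I$, and the slopes are nondecreasing. For (c), use (b) and $\Gamma_1(\omega,I)=\Gamma_1(\omega-p,I)$. □

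Dyadic subintervals of flat intervals are flat. Maximal dyadic intervals $J$ are rough, since $J^{(1)}\not\subseteq[1,n]$. Call the maximal flat intervals and the rough singletons *cells*. The cells partition $[1,n]$. They are the leaves of a binary forest whose other vertices are the rough intervals with more than one element. Hence the number of cells lies between $N/2$ and $2N$.

**LEMMA 2.** *No point belongs to $5J$ for more than ten flat cells $J$.*

PROOF. Let $J$ and $J'$ be flat cells such that $5J$ meets $5J'$. Suppose that $|J'|\le|J|/4$, and let $J''$ be the parent of $J'$. Every point of $25J''$ is within distance $2|J|+28|J'|\le9|J|$ of $J$. So $25J''\subseteq25J$, and $J''$ is flat, which contradicts the maximality of $J'$. The flat cells for which $5J$ contains a given point therefore have at most two lengths, and there are at most five of each length. □

PROOF OF THE UPPER BOUNDS. Let $J$ be a flat cell of length $r$. Apply Lemma 1(a) to $\theta$ on $5J$, and then apply Lemma 1(c) to $\hat\theta$ with the same polynomial. With $W=V_{\hat\theta}(J)+V_\theta(J)$, this gives

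$$r^{k-1/2}W\le C(1+\|h\|_{5J}).$$

Now represent $h$ on $J$ by (9). The coefficients of the $\phi_i$ have absolute sum at most $W$, so $\|p\|_J\le\|h\|_J+r^{k-1/2}W$. Let $\Pi_J$ be the projection onto polynomials on $J$, and put

$$\xi_J=\|\Pi_J\varepsilon\|_J+r^{-1/2}\max_{j\in J}\Big|\sum_{l\in J,\ l\ge j}\varepsilon_l\Big| .$$

Then $|\langle\varepsilon,p\rangle_J|\le\xi_J\|p\|_J$ and $|\langle\varepsilon,\phi_i\rangle_J|\le r^{k-1/2}\xi_J$. Therefore

$$\langle\varepsilon,h\rangle_J\le C\xi_J(1+\|h\|_{5J}).$$

For a rough singleton, define $\xi_J$ in the same way and use $\langle\varepsilon,h\rangle_J\le\xi_J\|h\|_J$.

Let $\Xi=\sum_J(1+\xi_J^2)$, where the sum is over all cells. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\|h\|^2\le\langle\varepsilon,h\rangle\le C(\Xi+\Xi^{1/2}\|h\|)\le C\Xi+\tfrac12\|h\|^2 .$$

It follows that $L\le\langle\varepsilon,h\rangle\le C\Xi$. Doob's inequality gives $[\xi_J]_{12}\le C$, so $[\Xi]_6\le CN$. This proves that $[L]_6\le CN$ and that $\delta=E\langle\varepsilon,h\rangle\le CN$. Since $D=\langle\varepsilon,h\rangle-Z$, (4) also gives $[D]_2\le CN$. □

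PROOF OF THE LOWER BOUND. Extend $h$ by zero outside $[1,n]$. For a cell $J$, let $J^*$ be its parent if $J$ is flat, and let $J^*=J$ otherwise. Then $J^*$ is rough. Put $I=25J^*$ and $r=|I|$, so that $|J|\le r\le50|J|$. It will be shown that

$$P\Big\{\sum_{j\in9I}|h_j|\ge c\sqrt r\Big\}\ge c. \tag{10}$$

Suppose first that $7I\not\subseteq[1,n]$. Then $7I$ contains $1$ or $n$. The reflection $\omega_j\mapsto(-1)^k\omega_{n+1-j}$ preserves $\Omega_k$, so assume that $1\in7I$. The vector

$$v_j=(-1)^k\{1-(j-1)/|J|\}_+$$

belongs to $\Omega_k$, is supported in $9I$, and has $\|v\|^2\ge|J|/3$. By (3),

$$\langle\varepsilon,v\rangle\le\langle h,v\rangle\le\sum_{9I}|h_j|,$$

and (10) follows.

Suppose next that $7I\subseteq[1,n]$. Since $J^*$ is rough, $r^kV_\theta(I)>\sqrt r/4$. If $\hat\theta$ is a polynomial on $5I$, then Lemma 1(c) gives $\sum_{5I}|h_j|\ge\sqrt r/4$. Otherwise, $(\nabla^k\hat\theta)_i>0$ for some $i$ with $[i,i+k]\subseteq5I$. Define

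$$v^i_j=-\mathbf 1\{i<j\le i+r\}\quad(k=1),\qquad v^i_j=(1-|j-i-1|/r)_+\quad(k=2).$$

The vector $v^i$ is supported in $7I$, and $\nabla^kv^i$ is negative only at $i$. So (3) applies and gives $\langle\varepsilon,v^i\rangle\le\sum_{7I}|h_j|$.

To deal with the randomness of $i$, let $\bar\varepsilon=\bar\varepsilon(7I)$, and let $A$ be the largest absolute partial sum of $\varepsilon_j-\bar\varepsilon$ along $7I$. Each $v^i$ has sum $(-1)^kr$ and total variation at most 2. Summation by parts then shows that, for all the possible $i$,

$$\langle\varepsilon,v^i\rangle\ge(-1)^kr\bar\varepsilon-2A .$$

Here $E(A)\le C\sqrt r$, and $r\bar\varepsilon\sim N(0,r/7)$ is independent of $A$. So the right side exceeds $\sqrt r$ with probability at least $c$. On that event $\sum_{7I}|h_j|\ge\sqrt r/4$, whether or not $\hat\theta$ is a polynomial on $5I$. This proves (10).

Let $h_j^*$ be the largest average of $|h|$ over intervals containing $j$. On the event in (10), $h^*\ge c/\sqrt r$ throughout $J$. So $E\|h^*\|_J^2\ge c$ for every cell. The cells are disjoint, and the Hardy–Littlewood maximal inequality on $\mathbb Z$ gives $\|h^*\|^2\le C\|h\|^2$. Hence $R\ge cN$. □

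## 5. Proof of Theorem 2.

Let $B=\|\theta-Q\theta\|^2$.

**PROPOSITION 1.** $[K]_{3/2}\le CN^\alpha$ *and* $E(B^2)\le CN^\alpha$.

PROOF. Suppose that $25J\subseteq[1,n]$. The three contrasts for $J$ use disjoint sets of observations, and each has variance $2k/|J|$. If $J$ is flat, then by Lemma 1(b) each has mean at most $|J|^{-1/2}/4$. So a flat interval passes with probability at most $\Phi(1/\sqrt{32})^3<1/5$, where $\Phi$ is the standard normal distribution function.

The contrasts for $J$ use only observations whose distance from $J$ lies in $(3k|J|,6k|J|]$. Those for a proper dyadic subinterval of $J$ use only observations within distance $3k|J|$ of $J$. Hence the verdicts on a nested sequence of intervals are independent.

An interval $g$ generations below a flat cell is therefore visited with probability at most $5^{-g}$. By Minkowski's inequality, the number of visited intervals inside a flat cell has $[\,\cdot\,]_2$ norm at most $\sum_{g\ge0}2^g5^{-g/2}<\infty$. Every other visited interval is rough. So

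$$[S]_2\le CN. \tag{11}$$

Each visit uses at most twelve averages. Thus $K\le k(m+24)S\le CS^\alpha$, and the first assertion follows from (11), since $3\alpha/2\le2$.

For the second, let $t_J=|J|^{k-1/2}V_\theta(J)$ and $H=\sum_{J\text{ terminal}}t_J^4$. Singletons have $t_J=0$, and flat intervals have $t_J\le1/4$. Any other terminal interval is rough and has failed to pass. By Lemma 1(b), $J$ fails with probability at most $3\Phi(-t_J/2)$. Therefore

$$[H]_2\le[S]_2+\sum_{J\text{ rough}}t_J^4\{3\Phi(-t_J/2)\}^{1/2}\le CN. \tag{12}$$

Apply Lemma 1(a) to each of the equal parts of a terminal interval $J$. The values of $V_\theta$ on these parts add to at most $V_\theta(J)$, and further cuts can only improve the approximation. So $J$ contributes at most $m^{1-2k}t_J^2$ to $B$. By the Cauchy–Schwarz inequality and the choice of $m$,

$$B^2\le m^{2-4k}SH\le S^{\alpha-1}H .$$

Since $2(\alpha-1)\le1$, (11) and (12) give $E(B^2)\le(ES)^{\alpha-1}[H]_2\le CN^\alpha$. □

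PROOF OF (7). Call the list of visited intervals and their verdicts the *record*. Each possible record $\rho$ determines a projection $Q_\rho$. The event that the record equals $\rho$ depends only on the averages of $y$ that $\rho$ calls for. Because of the additional cuts in Step 2, those averages are functions of $Q_\rho y$.

Consequently, given the record and $Q\varepsilon$, the vector $\varepsilon-Q\varepsilon$ is standard normal in the null space of $Q$, which has dimension $n-K$. Put

$$X_1=\|Q\varepsilon\|^2-K,\qquad X_2=\|\varepsilon-Q\varepsilon\|^2-(n-K),\qquad Y=B+2\langle\theta-Q\theta,\varepsilon\rangle .$$

The conditional distribution just described gives

$$E(X_1X_2)=0,\qquad E(X_2^2)=2E(n-K),\qquad E(Y^2)=E(B^2+4B).$$

Since $X_1+X_2=\|\varepsilon\|^2-n$ has variance $2n$, it follows that $E(X_1^2)=2E(K)$. Next,

$$\|y-Qy\|^2=n-K+X_2+Y. \tag{13}$$

Combining (4) and (13),

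$$L-\hat L=Y-X_1+2Z .$$

By Proposition 1 and Theorem 1, each term on the right has second moment at most $CN^\alpha\le C\delta^\alpha$. □

PROOF OF (8). If $K\le n/2$, then (13) gives

$$\tilde L-\hat L=(2D-K)(s^2-1)=\frac{(2D-K)(X_2+Y)}{n-K}.$$

Since $D\le n$, the absolute value of this is at most $4|Y|+2(2D+K)|X_2|/n$. Given the record, $X_2$ is a centered chi-squared variable, so $[X_2]_6^2\le Cn$. Using $2D+K\le3n$ and Hölder's inequality,

$$n^{-2}E\{(2D+K)^2X_2^2\}\le3n^{-1}[2D+K]_{3/2}\,[X_2]_6^2\le CN^\alpha .$$

So the event $\{K\le n/2\}$ contributes at most $CN^\alpha$ to $E(\tilde L-L)^2$. Its complement contributes

$$E(L^2;K>n/2)\le[L]_6^2\,P(K>n/2)^{2/3}\le CN^2[K]_{3/2}/n\le CN^{\alpha+2}/n .$$

Relation (8) follows from Theorem 1. □

## 6. Proof of Theorem 3.

The upper bound follows from (5) and (7). For the lower bound, a small change is made in the shape of a jump or kink whose location is unknown. The next lemma shows that having $M$ possible locations divides the chi-squared distance by $M$.

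**LEMMA 3.** *Let $\eta_1,\ldots,\eta_M,b_1,\ldots,b_M\in\mathbb R^w$. Suppose that the $b_j$ are orthogonal with common norm $\gamma\le1$, that $\|\eta_j\|\le4$, and that $|\langle\eta_j,b_l\rangle|\le4\gamma/\sqrt M$ for all $j$ and $l$. Let $P_0$ be the uniform mixture of the distributions $N(\eta_j,I_w)$, and let $P_1$ be the uniform mixture of the distributions $N(\eta_j\pm b_j,I_w)$. Then*

$$\chi^2(P_1,P_0):=\int(dP_1/dP_0-1)^2\,dP_0\le C\gamma^4/M .$$

PROOF. Let

$$\lambda_j(u)=e^{\langle\eta_j,u\rangle-\|\eta_j\|^2/2},\qquad g_j(u)=e^{-\gamma^2/2}\cosh\langle b_j,u-\eta_j\rangle-1 .$$

With respect to $N(0,I_w)$, the densities of $P_0$ and $P_1$ are $M^{-1}\sum\lambda_j$ and $M^{-1}\sum\lambda_j(1+g_j)$. By Jensen's inequality, the first is at least $e^{\langle\bar\eta,u\rangle-8}$, where $\bar\eta$ is the average of the $\eta_j$. Insert this bound in the denominator of the chi-squared distance, expand the numerator, and complete the square. The result is

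$$\chi^2(P_1,P_0)\le\frac C{M^2}\sum_{j,l}|E_{jl}(g_jg_l)|,$$

where $u\sim N(\eta_j+\eta_l-\bar\eta,I_w)$ under $E_{jl}$.

If $j\ne l$, then $g_j$ and $g_l$ are independent, and

$$0\le E_{jl}(g_j)=\cosh\langle b_j,\eta_l-\bar\eta\rangle-1\le C\gamma^2/M .$$

The same bound holds for $g_l$. If $j=l$, then $\langle b_j,u-\eta_j\rangle$ is normal with variance $\gamma^2$ and mean at most $8\gamma$ in absolute value, so $E_{jj}(g_j^2)\le C\gamma^4$. Summing these bounds proves the lemma. □

**PROPOSITION 2.** *There are absolute constants $q_0$ and $c_1>0$ with the following property. If $q$ is an integer and $\max(q_0,\log n)\le q\le c_1n^{1/\alpha}$, then there is a finite set $\Theta\subseteq\Omega_k$ on which*

$$V_\theta([1,n])\le Cq^{k+1/2}n^{1/2-k}\quad\text{and}\quad\delta\le Cq, \tag{14}$$

*and for which every statistic $\check L$ satisfies $\max_\Theta E(\check L-L)^2\ge cq^\alpha$.*

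PROOF. Let $M=\lceil(C_1q)^{1/(4k-1)}\rceil$, where $C_1\ge1$ is an absolute constant chosen below. If $c_1$ is small enough, then $8qM\le n-2$. Put

$$\ell=4\Big\lfloor\frac{n-2}{8qM}\Big\rfloor,\qquad w=2M\ell,\qquad\tau=\ell^{-1}w^{1/2-k}.$$

Then $n/4\le qw\le n-2$. Divide $[1,qw]$ into $q$ windows of length $w$, and divide each window into $2M$ blocks of length $\ell$.

For $f\in\mathbb R^{n-k}$, let $Tf=\sum_if_i\phi_i$, so that $\nabla^kTf=f$. If $f$ is supported on an interval $I$ and is orthogonal to the polynomials, then $Tf$ is also supported on $I$, and

$$\max|Tf|\le|I|^{k-1}\sum_i|f_i|. \tag{15}$$

*The perturbations.* Fix a window and let $1\le j\le M$. Let $f_j$ equal $\tau$ on blocks $j$ and $2M+1-j$, and zero elsewhere. Let $e_j$ equal $\tau,-\tau,-\tau,\tau$ on the four quarters of block $j$, and zero elsewhere. Then $f_j\pm e_j\ge0$. Both $f_j-f_1$ and $e_j$ sum to zero and are symmetric about a point, so they are orthogonal to the polynomials. Define

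$$\eta_j=T(f_j-f_1),\qquad b_j=Te_j .$$

By (15), $\eta_j$ is supported in the window and $\max|\eta_j|\le4w^{-1/2}$. The $b_j$ are translates of one another, supported in different blocks. Their common norm $\gamma$ satisfies

$$cM^{1-2k}\le\gamma^2\le M^{1-2k}. \tag{16}$$

The upper bound follows from (15). For the lower bound, the $(k+i)$th coordinate of $b_j$ within its block is at least $\tau i^k/2$ for $1\le i\le\ell/4$, so $\gamma^2\ge c\tau^2\ell^{2k+1}$. Finally, $|\langle\eta_j,b_l\rangle|\le4w^{-1/2}\ell^{1/2}\gamma$. Thus Lemma 3 applies.

*The priors.* Let $\theta^*$ be the sum of the vectors $Tf_1$ over all windows. Under the prior $\pi_0$, add $\eta_j$ to $\theta^*$ in each window, with $j$ uniform on $\{1,\ldots,M\}$ and independent across windows. Under $\pi_1$, add $\eta_j\pm b_j$ instead, with independent fair signs. Let $\Theta$ be the union of the two supports.

For $\theta\in\Theta$, the restriction of $\nabla^k\theta$ to each window is $f_j$ or $f_j\pm e_j$. So $\theta\in\Omega_k$ and $V_\theta([1,n])=2qw^{1/2-k}$. Since $w\ge n/(4q)$ and $q\ge\log n$, this and Corollary 1 give (14).

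The windows are independent under both priors. By Lemma 3 and (16), the chi-squared distance between the two marginal distributions of $y$ is at most $(1+CM^{1-4k})^q-1$. Choose $C_1$ so that this is at most one. The total variation distance is then at most $1/2$.

*The target.* Let

$$F=\|y-\theta^*\|^2-\|\varepsilon\|^2=\|\theta-\theta^*\|^2+2\langle\varepsilon,\theta-\theta^*\rangle .$$

Write $E_i$ for expectation when $\theta\sim\pi_i$, and let $a_i=E_i(F)$. Under either prior, $F$ is a sum of $q$ independent terms with bounded variances. So $E_i(F-a_i)^2\le Cq$. On the other hand, by (16),

$$a_1-a_0=q\gamma^2\ge cq^{\alpha/2}.$$

Given $\check L$, form the statistic

$$\check F=\check L-\|y-\hat\theta\|^2-2D+\|y-\theta^*\|^2 .$$

By (4), $\check F-F=\check L-L+2Z$. Together with (4) and (14), this gives

$$E_i(\check F-a_i)^2\le3\max_\Theta E(\check L-L)^2+Cq,\qquad i=0,1.$$

Because the total variation distance is at most $1/2$, there is an $i$ for which $|\check F-a_i|\ge(a_1-a_0)/2$ has probability at least $1/4$ under $\pi_i$. For that $i$, the left side of the last display is at least $(a_1-a_0)^2/16\ge cq^\alpha$. Since $\alpha>1$, the proposition follows if $q_0$ is large enough. □

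PROOF OF THEOREM 3. Take $q=\lfloor c_2\min(d,n^{1/\alpha})\rfloor$, where $c_2\le c_1$ is so small that (14) implies $\delta\le d$. If $C_0$ is large enough, then $C_0\log n\le d\le n$ forces $q\ge\max(q_0,\log n)$. The lower bound now follows from Proposition 2. □

PROOF OF COROLLARY 3. On $\Theta_n$, Corollary 1 gives $\delta=O(n^{1/(2k+1)})$. So the upper bound follows from (8). For the lower bound, take $q=\lfloor c_\Delta n^{1/(2k+1)}\rfloor$ in Proposition 2, where $c_\Delta>0$ is so small that (14) implies $\Theta\subseteq\Theta_n$. The exponent $\alpha/(2k+1)$ equals $4/9$ for $k=1$ and $8/35$ for $k=2$. □
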